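# Inadmissibility of invariant discriminant rules for normal populations with unequal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is to be assigned to one of two $p$-variate normal populations with unknown means and unknown common covariance matrix, the costs and prior probabilities being known. Suppose that $p\ge2$ and that the sample sizes satisfy $N_1\ne N_2$ and $n=N_1+N_2-2\ge p$. We prove that every affine invariant rule, apart from one degenerate rule, is dominated in total risk by a possibly randomized rule. The gain is bounded below by a positive function of the Mahalanobis distance. If the two errors carry unequal weights, the only admissible invariant rule is one that ignores the data. When $p$ is fixed and $N_1/N_2$ has a positive limit other than one, an explicit correction lowers the $n^{-2}$ term of the risk of the optimal rules of Wakaki and Aoshima for every pair of distinct populations. No rule gains more than $O(n^{-2})$ throughout an open set of parameters. The domination theorem fails for equal sample sizes, and for estimated prior probabilities when $N_1+N_2>2p$.

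*Key words:* admissibility, affine invariance, total risk, W–rule, Z–rule, asymptotic expansion.
*AMS subject classifications:* 62H30, 62C15

## 1 Introduction

Let $\boldsymbol x$ come from $\Pi_1:N_p(\boldsymbol\mu_1,\Sigma)$ or $\Pi_2:N_p(\boldsymbol\mu_2,\Sigma)$, where $\theta=(\boldsymbol\mu_1,\boldsymbol\mu_2,\Sigma)$ is unknown. Training samples of sizes $N_1,N_2\ge1$ give the sample means and the pooled covariance matrix, $T=(\bar{\boldsymbol x}_1,\bar{\boldsymbol x}_2,S)$. We put $N=N_1+N_2$ and $n=N-2$, and always assume $n\ge p$. Write $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$ and

$$
\Delta^2=\boldsymbol\delta'\Sigma^{-1}\boldsymbol\delta,\qquad q_i=(\boldsymbol x-\bar{\boldsymbol x}_i)'S^{-1}(\boldsymbol x-\bar{\boldsymbol x}_i),\qquad \kappa_i=\frac{N_i}{N_i+1},
$$

and let $D^2$ be the sample version of $\Delta^2$.

A *rule* $\phi$ is a measurable function of all $N+1$ observations, giving the probability of assigning $\boldsymbol x$ to $\Pi_1$. Rules that agree almost everywhere are identified. A rule is *invariant* if it is unchanged when one nonsingular affine map is applied to all the observations. Let $P_i$ be the probability of misclassifying a member of $\Pi_i$, averaged over the training samples. For known costs $c_i>0$ and prior probabilities $\pi_i>0$, the total risk is proportional to

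$$
R(\phi;\theta)=P_1+c_0P_2,\qquad c_0=\frac{c_2\pi_2}{c_1\pi_1}=e^{-b_0}.\tag{1.1}
$$

Wakaki and Aoshima [13] studied the rules that choose $\Pi_1$ when

$$
\tfrac12\{(1+\alpha(D^2))q_1-(1-\alpha(D^2))q_2\}\le\beta(D^2).\tag{1.2}
$$

The W–rule of Wald [14] and Anderson [1] has equal weights. The Z–rule of Kudo [11] and John [9] has weights proportional to $\kappa_1,\kappa_2$. In [13] the $n^{-2}$ term of (1.1) is used to find the optimal weight, $\alpha\approx(n/N_2-n/N_1-2b_0)/(2n)$. This leaves a family of optimal rules which differ in their cut-off points.

Das Gupta [4] proved that the Z–rule is admissible and minimax among invariant rules for suitable losses. Kiefer and Schwartz [10] obtained invariant classification rules that are admissible among all rules; see also Nishida [12]. These results treat $P_1$ and $P_2$ as separate components of the risk. They do not give admissibility for (1.1), where a decrease in one error may pay for an increase in the other.

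In the opposite direction, James and Stein [8] showed that the best invariant estimator of $\Sigma$ is beaten by one based on the triangular group. In that problem there is a single invariant procedure to beat. Here the invariant rules form an infinite-dimensional family, in general with no best member.

We ask whether any choice of $\alpha$ and $\beta$, or any other invariant rule, is beyond improvement. Suppose that $p\ge2$ and $N_1\ne N_2$. Theorem 5 shows that every invariant rule $\phi$, except the one that is best as $\Delta\to0$, has a competitor $\psi$ with

$$
R(\psi;\theta)\le R(\phi;\theta)-\epsilon\,\Delta^2e^{-\Delta^2}\quad\text{for all }\theta,\tag{1.3}
$$

for some $\epsilon>0$. This is an exact result for finite samples, and it covers every nonconstant rule of the form (1.2). At a given $\Delta$ the gain does not fade as $\theta$ moves away, as it would for shrinkage towards a fixed guess.

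Section 2 reduces the problem, and section 3 proves (1.3) by a nonconstructive argument. Section 4 treats fixed $p$ and unequal limiting sample proportions. It gives an explicit correction which improves the optimal rules of [13] at the order $n^{-2}$, and a lower bound showing that this order is the largest possible. Section 5 shows that the conclusion fails for equal sample sizes and for estimated prior probabilities.

## 2 Class of invariant rules

Let $X$ be the $p\times(N+1)$ matrix of all observations. Let the $N$ columns of $\Gamma$ be an orthonormal basis of the orthogonal complement of $(1,\dots,1)'$, and put $Y=X\Gamma$. Let $\boldsymbol e_i$ be the 0–1 vector marking the members of $\Pi_1$ when $\boldsymbol x$ comes from $\Pi_i$, and put $\boldsymbol m_i=\Gamma'\boldsymbol e_i$. In that case $Y$ has mean $\boldsymbol\delta\boldsymbol m_i'$ and independent normal columns with covariance $\Sigma$.

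The invariant rules are the functions of the row space $V\subset\mathbb R^N$ of $Y$. With $P_V$ the orthogonal projection on $V$, define

$$
a_i=|\boldsymbol m_i|^2=\frac{N_1N_2}{(N+1)\kappa_i},\qquad z_i=|P_V\boldsymbol m_i|^2,\qquad t_i=a_i-z_i .
$$

Thus $a_1\ne a_2$ exactly when $N_1\ne N_2$. The ratio $t_i/a_i$ is Wilks' statistic with $\boldsymbol x$ placed in the $i$th sample, so

$$
t_i=a_i\,\frac{|nS|}{|YY'|}\Big(1+\frac{\kappa_iq_i}{n}\Big).\tag{2.1}
$$

Let $E_0$ denote expectation under $\boldsymbol\delta=\boldsymbol 0$. Put $G=(\boldsymbol m_i'P_V\boldsymbol m_j)$ and $G_0=(\boldsymbol m_i'\boldsymbol m_j)$, which are $2\times2$ matrices. If $\boldsymbol\delta=\boldsymbol0$, then $V$ is uniformly distributed. For $p\ge2$, $G$ then has the matrix beta density proportional to

$$
|G|^{(p-3)/2}|G_0-G|^{(N-p-3)/2},\qquad 0<G<G_0.\tag{2.2}
$$

The competing rules use more than $V$. Divide the variables into consecutive blocks of sizes $p_1,p_2,\dots$. Let $V_j$ be the span of the rows of $Y$ in the first $j$ blocks, with $V_0=\{0\}$. Let $2(s_1+\dots+s_j)$ be the squared Mahalanobis distance based on these blocks, and put $s=\sum s_j=\Delta^2/2$. The following density is of the type used by Giri, Kiefer and Stein [7].

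**Lemma 1.** *If $\boldsymbol x$ comes from $\Pi_i$, the density of $(V_1,V_2,\dots)$ with respect to its law under $\boldsymbol\delta=\boldsymbol0$ is*

$$
f_i=\prod_j\exp\Big\{-s_j\Big(a_i-\sum_{l<j}u_{il}\Big)\Big\}\,{}_1F_1\Big(\frac{N-\dim V_{j-1}}2;\frac{p_j}2;s_ju_{ij}\Big),\tag{2.3}
$$

*where $u_{ij}=|(P_{V_j}-P_{V_{j-1}})\boldsymbol m_i|^2$.*

*Proof.* A lower triangular transformation reduces to $\Sigma=I$. Suppose first that there is one block. The likelihood ratio of $Y$ is $\exp(\boldsymbol\delta'Y\boldsymbol m_i-sa_i)$. Under the null law and given $V$, the vector $Y'\boldsymbol\delta/\Delta$ has a uniform direction in $V$ and an independent squared length distributed as $\chi_N^2$. Expanding the exponential, we find that the conditional expectation of the likelihood ratio is

$$
\bar f_i=e^{-sa_i}\sum_{k\ge0}\frac{(2sz_i)^k}{(2k)!}\,2^k(N/2)_k\frac{(1/2)_k}{(p/2)_k}
=e^{-sa_i}\,{}_1F_1\Big(\frac N2;\frac p2;sz_i\Big),\tag{2.4}
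$$

where $(\cdot)_k$ is the rising factorial. For several blocks, condition on the earlier ones and apply (2.4) to the rows of block $j$ projected on $V_{j-1}^\perp$. □

For rules that depend only on these subspaces,

$$
R(\phi;\theta)-R(\psi;\theta)=E_0[(\psi-\phi)(f_1-c_0f_2)].\tag{2.5}
$$

We call the left side the *gain* of $\psi$. Put $\nu=(N-p)/2$, and let $C$ denote positive constants. Since ${}_1F_1(a;b;x)\sim Cx^{a-b}e^x$ as $x\to\infty$, we have, for one or two blocks,

$$
f_i\le C(1+s)^Ne^{-st_i},\qquad \bar f_i\sim C(sz_i)^\nu e^{-st_i}\quad(s\to\infty).\tag{2.6}
$$

The second relation is uniform for $z_i$ bounded away from zero, and its constant does not depend on $i$.

As $s\to0$, (2.4) gives $\bar f_i=1+s(Nz_i/p-a_i)+O(s^2)$. The invariant rule that is best in this limit is therefore

$$
\phi_0=\begin{cases}1&(c_0<1),\\ 0&(c_0>1),\\ \mathbf 1\{Nz_1-pa_1>Nz_2-pa_2\}&(c_0=1).\end{cases}
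$$

Let $\bar R(\psi;\Delta)$ be the supremum of $R(\psi;\theta)$ over all $\theta$ with distance $\Delta$. We call an invariant rule $\phi$ *unimprovable* if any rule $\psi$ with $\bar R(\psi;\Delta)\le\bar R(\phi;\Delta)$ for all $\Delta>0$ has equality for all $\Delta>0$. For such a rule (1.3) is impossible.

We use the Hunt–Stein theorem in the following form (see [2]). Take either the group of translations or the group of affine maps with lower triangular linear part. For every rule $\psi$, some rule $\tilde\psi$ invariant under this group is a weak\* limit of averages of transforms of $\psi$. In particular,

$$
\bar R(\tilde\psi;\Delta)\le\bar R(\psi;\Delta)\quad\text{for all }\Delta.\tag{2.7}
$$

## 3 Improving the total risk

In this section $p\ge2$, $N_1\ne N_2$, $\phi$ is an invariant rule, and $0<2\tau<\min(a_1,a_2,1)$. We first improve $\phi$ at large distances. This will keep a supporting prior from escaping to infinity.

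**Lemma 2.** *There are an invariant rule $\psi_\tau$ and a number $\tau'<\tau$ such that the gain of $\psi_\tau$ over $\phi$ is at least $e^{-\tau's}$ for all large $s$.*

*Proof.* We compare $\phi$ with $\mathbf 1\{t_1<t_2\}$ on the set $\{\min(t_1,t_2)<\tau\}$.

Suppose that they differ there with positive probability, say on a part where $t_1<t_2$; the other case is symmetric. For some $\epsilon>0$ the set

$$
\{t_1<\tau-\epsilon,\ t_2>t_1+\epsilon,\ \phi<1\}
$$

has positive probability. Change $\phi$ to $1$ on this set. By (2.6), $\bar f_2/\bar f_1\to0$ uniformly on it. Hence (2.5) is at least $Cs^\nu e^{-(\tau-\epsilon)s}$ for large $s$.

Suppose next that they agree there. Since $a_1\ne a_2$, we can choose an arbitrarily small $t_0\in(0,\tau)$ with $(a_1-t_0)^\nu\ne c_0(a_2-t_0)^\nu$. Assume that the left side is the larger; again the other case is symmetric. Let $t_{12}$ be the off-diagonal entry of $G_0-G$, and consider the set

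$$
\{0<t_2-t_0<\epsilon,\quad 0<t_1-t_2<(t_2-t_0)^2,\quad |t_{12}|<t_0/2\}.
$$

For small $t_0$ and $\epsilon$, we have $\phi=0$ on this set, and the density (2.2) is continuous and positive on its closure. Change $\phi$ to $1$ there. In (2.5) substitute $t_2=t_0+y/s$ and $t_1=t_2+y'/s^2$, where $0<y'<y^2$. By (2.6) and dominated convergence, the gain is asymptotic to

$$
C\{(a_1-t_0)^\nu-c_0(a_2-t_0)^\nu\}\,s^{\nu-3}e^{-st_0}\int_0^\infty y^2e^{-y}dy .
$$

Any $\tau'\in(t_0,\tau)$ now has the required property. □

Take two blocks, of sizes $1$ and $p-1$, and write $(u_i,v_i)=(u_{i1},u_{i2})$, so that $u_i+v_i=z_i$. Parametrize $(s_1,s_2)=(s\eta,s(1-\eta))$ by $(s,\eta)\in\Theta=[0,\infty)\times[0,1]$. Put $\iota=1$ if $c_0=1$ and $\iota=0$ otherwise, and let

$$
\chi(s)=s^\iota e^{-\tau s},\qquad \mathcal E_\tau=\{t_1>2\tau,\ t_2>2\tau\}.
$$

For a finite measure $\lambda$ on $\Theta$, define

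$$
F_i(u_i,v_i)=\int_\Theta\frac{f_i-\iota e^{-2\tau s}}{\chi(s)}\,d\lambda,\qquad \Psi=F_1(u_1,v_1)-c_0F_2(u_2,v_2).\tag{3.1}
$$

Here and below, integrands are extended to $s=0$ by continuity. By (2.6), $F_i$ is finite and continuous for $u,v\ge0$, $u+v<a_i-2\tau$. The subtracted terms cancel in $\Psi$, so $\Psi=\int(f_1-c_0f_2)\chi^{-1}d\lambda$ on $\mathcal E_\tau$.

The next step is a complete class argument in the spirit of Brown and Marden [3].

**Lemma 3.** *At least one of the following holds.*

(a) *For some $\epsilon>0$, some rule has gain at least $\epsilon\chi(s)$ over $\phi$ for all $\theta$.*

(b) *For some nonzero finite measure $\lambda$ on $\Theta$, $\phi=1$ a.e. on $\mathcal E_\tau\cap\{\Psi>0\}$ and $\phi=0$ a.e. on $\mathcal E_\tau\cap\{\Psi<0\}$.*

*Proof.* Let $\bar\Theta$ be the one-point compactification of $\Theta$. For a rule $\psi$ depending on $(V_1,V)$, let $g_\psi$ be its gain divided by $\chi$. This is a continuous function on $\Theta$.

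Let $\mathcal R$ be the convex set of such rules that equal $\phi$ outside $\mathcal E_\tau$. For $\psi\in\mathcal R$, (2.6) shows that $g_\psi$ tends to $0$ at infinity. By Lemma 2, $g_*=\min(g_{\psi_\tau},1)$ tends to $1$ at infinity. Hence

$$
\mathcal K=\{\omega g_*+(1-\omega)g_\psi:\ 0\le\omega\le1,\ \psi\in\mathcal R\}
$$

is a convex set of continuous functions on $\bar\Theta$. If one of them is strictly positive, it has a positive minimum, and the rule $\omega\psi_\tau+(1-\omega)\psi$ gives (a).

Otherwise $\mathcal K$ is disjoint from the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability measure $\lambda$ on $\bar\Theta$ with $\int g\,d\lambda\le0$ for all $g\in\mathcal K$. Since $g_*(\infty)=1$, the restriction of $\lambda$ to $\Theta$ is nonzero. Since $g_\psi(\infty)=0$, Fubini's theorem gives $E_0[(\psi-\phi)\Psi;\mathcal E_\tau]\le0$ for all $\psi\in\mathcal R$. Taking $\psi=\mathbf 1\{\Psi>0\}$ on $\mathcal E_\tau$ yields (b). □

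The following lemma is the main point: no prior which charges $\{s>0\}$ can make both mixtures $F_1$ and $F_2$ invariant.

**Lemma 4.** *Suppose that, for $i=1$ and for $i=2$, $(\partial_u-\partial_v)F_i$ vanishes on a nonempty open subset of the domain of $F_i$. Then $\lambda\{s>0\}=0$.*

*Proof.* Put $b=(p-1)/2$, so that $b+\nu=(N-1)/2$. For $j+k\ge1$ and $x>\tau$, let

$$
M_{jk}(x)=\int s_1^js_2^ke^{-xs}\chi(s)^{-1}d\lambda<\infty .
$$

Expanding (2.3) gives a convergent series with nonnegative terms:

$$
F_i(u,v)-F_i(0,0)=\sum_{l+k\ge1}\frac{u^lv^k}{l!\,k!}\,\frac{(b+\nu)_k}{(b)_k}\sum_{j=0}^l\binom lj\frac{(N/2)_j}{(1/2)_j}M_{j,l+k-j}(a_i).
$$

By analyticity, $(\partial_u-\partial_v)F_i$ vanishes identically. So the coefficient of $u^lv^k/(l!\,k!)$ depends only on $i$ and $d=l+k$. Call it $C_{id}$.

For fixed $d$, the equations with $l=0,\dots,d$ form a triangular system. If $\xi$ has the beta distribution with parameters $(b,\nu)$, then

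$$
\sum_{j=0}^l\binom ljE[\xi^{d-j}(1-\xi)^j]=E[\xi^{d-l}]=\frac{(b)_{d-l}}{(b+\nu)_{d-l}} .
$$

The unique solution is therefore

$$
\frac{(N/2)_j}{(1/2)_j}M_{j,d-j}(a_i)=C_{id}\,\frac{(b)_{d-j}(\nu)_j}{(b+\nu)_d}.
$$

Comparing consecutive values of $j$, we obtain for all $j,k\ge0$ and $i=1,2$

$$
(N/2+j)(b+k)\,M_{j+1,k}(a_i)=(1/2+j)(\nu+j)\,M_{j,k+1}(a_i).\tag{3.2}
$$

By symmetry assume $h=a_2-a_1>0$. Since $e^{-a_1s}=e^{hs_1}e^{hs_2}e^{-a_2s}$,

$$
\sum_{j,k\ge0}\frac{h^{j+k}}{j!\,k!}M_{j+j',k+k'}(a_2)=M_{j'k'}(a_1).
$$

Multiply (3.2) for $i=2$ by $h^{j+k}/(j!\,k!)$ and sum. On the right use $(1/2+j)(\nu+j)=\nu/2+(\nu+3/2)j+j(j-1)$. With all moments now evaluated at $a_1$, the result is

$$
\tfrac{Nb}2M_{10}+h\big(bM_{20}+\tfrac N2M_{11}\big)+h^2M_{21}=\tfrac\nu2M_{01}+h\big(\nu+\tfrac32\big)M_{11}+h^2M_{21}.
$$

The terms free of $h$ cancel, by (3.2) with $i=1$ and $j=k=0$. Hence

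$$
(p-1)M_{20}+(p-3)M_{11}=0.
$$

On the other hand, (3.2) with $i=1$ and $(j,k)=(1,0)$ reads

$$
(p-1)M_{20}=\frac{3(N-p+2)}{N+2}M_{11}.
$$

These two equations give $p(N-1)M_{11}=0$, so $M_{11}=M_{20}=0$. Then (3.2) with $(j,k)=(0,1)$ gives $M_{02}=0$. Thus $\int s^2e^{-a_1s}\chi^{-1}d\lambda=0$. □

**Theorem 5.** *Let $2\le p\le n$, $N_1\ne N_2$ and $c_0>0$.*

(i) *For every invariant rule $\phi\ne\phi_0$ there are a rule $\psi$, possibly randomized, and $\epsilon>0$ for which (1.3) holds.*

(ii) *The rule $\phi_0$ is unimprovable. If $c_0\ne1$, this constant rule is the only admissible invariant rule.*

*Proof.* (i) Assume first that $\phi$ is none of $0,1,\phi_0$. The sets $\mathcal E_\tau$ increase to a set of full measure as $\tau\downarrow0$. We may thus fix $\tau$ so that $\phi$ differs on $\mathcal E_\tau$ from each of these three rules. Case (a) of Lemma 3 implies (1.3), so it is enough to exclude case (b).

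Suppose that (b) holds. Define $\bar F_i(z_i)$ as in (3.1), with $\bar f_i$ in place of $f_i$. Then

$$
\bar\Psi:=E_0[\Psi\mid V]=\bar F_1(z_1)-c_0\bar F_2(z_2).
$$

Recall that $\phi$ depends on $V$ only. For almost every $V$ in $\mathcal E_\tau$, the inequality $\bar\Psi>0$ forces $\phi(V)=1$, and hence $\Psi\ge0$ for almost every line $V_1\subset V$. Likewise $\bar\Psi<0$ forces $\phi(V)=0$ and $\Psi\le0$. The null law of $(V_1,V)$ has full support, so by continuity

$$
\Psi\bar\Psi\ge0\quad\text{everywhere on }\mathcal E_\tau.\tag{3.3}
$$

If $\lambda\{s>0\}=0$, then $\bar\Psi$ is a positive multiple of $1-c_0$ when $c_0\ne1$, and of $Nz_1-pa_1-Nz_2+pa_2$ when $c_0=1$. This gives $\phi=\phi_0$ on $\mathcal E_\tau$, contrary to the choice of $\tau$. Hence $\lambda\{s>0\}>0$, and both $\bar F_i$ are continuous and strictly increasing.

The set $\mathcal D=\{0<G<G_0:\ t_1,t_2>2\tau\}$ is open and convex. As $\phi$ is neither $0$ nor $1$ on $\mathcal E_\tau$, the function $\bar\Psi$ has a zero in $\mathcal D$.

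Describe $G$ by $z_1,z_2$ and the angle $\omega$ between $P_V\boldsymbol m_1$ and $P_V\boldsymbol m_2$. Take $V_1$ in the plane of these two vectors, at an angle $\vartheta$ from the first. Then

$$
\Psi=F_1(z_1\cos^2\vartheta,\,z_1\sin^2\vartheta)-c_0F_2\big(z_2\cos^2(\vartheta-\omega),\,z_2\sin^2(\vartheta-\omega)\big).\tag{3.4}
$$

At a zero of $\bar\Psi$, small changes of $z_1$ give $\bar\Psi$ either sign. By (3.3), the expression (3.4) vanishes there for every $\vartheta$. Since $\bar\Psi$ does not involve $\omega$, it does so for all $\omega$ in an interval. Varying $\omega$ shows that the second term of (3.4) is constant in its angle, and then the first is constant too.

Thus $F_i$ is constant on the segment $u+v=z_i$, for $i=1,2$. As we move through the nearby zeros of $\bar\Psi$, both $z_1$ and $z_2$ cover intervals. Lemma 4 now gives $\lambda\{s>0\}=0$, a contradiction.

It remains to treat a constant $\phi\in\{0,1\}$ other than $\phi_0$. If $c_0\ne1$, then $\phi_0$ has gain $|1-c_0|$. If $c_0=1$, then $\phi$ has the same risk as the constant $1/2$, which is already covered.

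(ii) Let $c_0\ne1$, and let $\psi$ be at least as good as $\phi_0$ whenever $\Delta>0$. By continuity this holds also at $\boldsymbol\delta=\boldsymbol0$. There the risk is $1-(1-c_0)E_0\psi$, which is minimized only by $\phi_0$. So $\psi=\phi_0$, and with (i) both assertions follow.

Let $c_0=1$ and $\bar R(\psi;\cdot)\le\bar R(\phi_0;\cdot)$. We use the local argument of Giri and Kiefer [6]. Take $\tilde\psi$ from (2.7) for the triangular group, and apply Lemma 1 with $p$ blocks of size one. A telescoping sum gives

$$
\sum_{j=1}^p\frac{\partial f_i/\partial s_j\,|_{s=0}}{(N-j)(N-j+1)}
=\sum_{j=1}^p\frac{(N-j+1)u_{ij}+\sum_{l<j}u_{il}-a_i}{(N-j)(N-j+1)}=\frac{Nz_i-pa_i}{N(N-p)}.
$$

The gain of $\tilde\psi$ is nonnegative and vanishes at $s=0$. Hence

$$
E_0[(\tilde\psi-\phi_0)(Nz_1-pa_1-Nz_2+pa_2)]\ge0,
$$

which forces $\tilde\psi=\phi_0$. Now (2.7) gives $\bar R(\phi_0;\cdot)\le\bar R(\psi;\cdot)$. □

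**Remark 1.** Part (i) applies to every nonconstant rule (1.2). This is clear if $c_0\ne1$. If $c_0=1$, the boundary of $\phi_0$ is $t_1-t_2=(1-p/N)(a_1-a_2)\ne0$. By (2.1), $|YY'|(t_1-t_2)$ is affine in $\boldsymbol x$, so this boundary is an ellipsoid shaped by the total scatter matrix of the training data. The boundary of (1.2) is a hyperplane or an ellipsoid shaped by $S$, and the two matrices are almost surely not proportional. We do not decide whether $\phi_0$ is admissible when $c_0=1$.

**Remark 2.** The condition $p\ge2$ is needed. For $p=1$, (2.7) applies to the whole affine group. The unique invariant Bayes rule $\mathbf 1\{\bar f_1>c_0\bar f_2\}$ for any fixed $s>0$ is then unimprovable.

## 4 The order of the improvement

Let $p$ be fixed and $n\to\infty$ with $n/N_i\to r_i\in(1,\infty)$. Let $\mathcal C$ consist of the rules (1.2) for which $n\alpha\to\alpha_1$ and $n(\beta-b_0)\to\beta_1$ locally uniformly on $(0,\infty)$, with $C^1$ limits. This class contains the W–rule and the Z–rule with cut-off point $b_0$, and all the rules found optimal for the total risk in [13].

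### 4.1 Derivation of the correction

Put $r=r_1+r_2$, $d=(r_1-r_2)/2$, $\zeta=-b_0/\Delta$ and $\gamma=p-1+\zeta^2+\Delta^2/4$. With $\varphi$ the standard normal density, define the following functions of $\Delta$:

$$
K=\frac1\Delta\varphi\Big(\frac{b_0}\Delta+\frac\Delta2\Big),\qquad A=\frac{(r_1-r_2)\Delta^2}{r+\Delta^2},\qquad \xi=(r+\Delta^2)\zeta-d\Delta,
$$

$$
B=\beta_1-\gamma\alpha_1-(p-2)(d+2b_0)-\frac{b_0}{\Delta^2}\{r(\gamma-2)+2b_0(d+b_0)\}.\tag{4.1}
$$

The correction singles out the first variable, marked by a superscript $(1)$. Let $\bar{\boldsymbol\mu}=(\boldsymbol\mu_1+\boldsymbol\mu_2)/2$ and $L(\boldsymbol x;\theta)=\boldsymbol\delta'\Sigma^{-1}(\boldsymbol x-\bar{\boldsymbol\mu})$. Put

$$
\rho=\frac{\delta^{(1)}}{\Delta\sqrt{\sigma_{11}}},\qquad k=\frac{x^{(1)}-\bar\mu^{(1)}}{\sqrt{\sigma_{11}}}-\frac{\rho L}\Delta,\qquad Q=r+\Delta^2\rho^2,
$$

$$
U=\frac{(r+\Delta^2)\rho^2}{Q}\in[0,1],\qquad J=\frac{\Delta\rho k}{Q}.
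$$

For a $C^2$ function $g(\Delta)$, set

$$
H=\xi g'+Bg+\frac{Ag}{p+2}(pU-p+1),\qquad \ell(\boldsymbol x;\theta)=(pU-1)g+HJ.\tag{4.2}
$$

Let $\phi^\ell$ be the rule obtained by adding $\ell(\boldsymbol x;T)/n$ to the right side of (1.2).

**Theorem 6.** *Let $p\ge2$ and $\phi\in\mathcal C$. For every $\theta$ with $\Delta>0$,*

$$
\lim n^2\{R(\phi;\theta)-R(\phi^\ell;\theta)\}=K\Big\{\frac{p-1}{p+2}Ag-\frac{(pU-1)^2g^2}2-\frac{\Delta^2U(1-U)H^2}{2r(r+\Delta^2)}\Big\}.\tag{4.3}
$$

*If $r_1\ne r_2$, then $g$ can be chosen so that, for all such $\theta$, this limit is at least $\frac{p-1}{2(p+2)}KAg>0$. The bound depends on $\theta$ only through $\Delta$.*

*Proof.* We apply Lemma 10 of Appendix A, using the coordinates and the dot notation defined there. In those coordinates the standardized first variable is $\boldsymbol e'\boldsymbol x=\rho\zeta+k$, where $\boldsymbol e$ is a unit vector with first entry $\rho$. Thus $k$ is linear in $\boldsymbol y$, and $E_yk^2=1-\rho^2$.

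From (A.1), $\dot{\boldsymbol\delta}=r\boldsymbol x-d\boldsymbol\delta$ and $\dot{\bar{\boldsymbol\mu}}=d\boldsymbol x-r\boldsymbol\delta/4$. Differentiation gives

$$
\dot\Delta=\xi,\qquad \dot\rho=\frac{Qk}\Delta-\Delta\zeta\rho(1-\rho^2),
$$

$$
\dot k=\Big(\Delta\rho^2\zeta-d-\frac{r\zeta}\Delta\Big)k+\Delta\rho k^2-\frac{\rho(r+\Delta^2)}\Delta|\boldsymbol y|^2 .
$$

It follows that

$$
\dot U=-AU(1-U)+\frac{2r(r+\Delta^2)}{\Delta^2}J,
$$

$$
E_yJ=0,\qquad E_yJ^2=\frac{\Delta^2U(1-U)}{r(r+\Delta^2)},\qquad E_y\dot J=1-pU .
$$

Substituting in (4.2), we obtain

$$
\begin{aligned}
E_y[\dot\ell+B\ell]&=(\xi g'+Bg)(pU-1)-pAgU(1-U)+\frac{2pAg}{p+2}U(1-U)+H(1-pU)\\
&=\frac{Ag}{p+2}\{-p^2U(1-U)+(pU-p+1)(1-pU)\}=-\frac{p-1}{p+2}Ag .
\end{aligned}
$$

Since $E_y\ell^2=(pU-1)^2g^2+H^2E_yJ^2$, Lemma 10 gives (4.3).

If $r_1\ne r_2$, take $g=\operatorname{sign}(d)f^2$ with $f>0$. Then $|H|\le f\{2|\xi f'|+(|A|+|B|)f\}$. Also $E_yJ^2\le1/16$, because $r\ge4$. Hence

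$$
E_y\ell^2\le f^2(f^2+f'^2)\{p^2+\xi^2+(|A|+|B|)^2\}.
$$

The stated bound follows if

$$
f^2+f'^2\le\frac{p-1}{p+2}\cdot\frac{|A|}{p^2+\xi^2+(|A|+|B|)^2}.
$$

The right side is positive and continuous on $(0,\infty)$. A locally finite sum of smooth bump functions, with small enough positive coefficients, provides such an $f$. □

For example, the Z–rule with $c_0=1$, which is optimal in the sense of [13], has $\xi=-d\Delta$ and $B=d(1+\Delta^2/4)$. The choice $g=\epsilon A(1+\Delta^2)^{-2}$ gives $E_y\ell^2\le C\epsilon Ag$, so it works for small $\epsilon>0$.

Theorem 6 concerns the $n^{-2}$ term only. We do not claim that this particular rule dominates for finite $n$, or that its gain is numerically large.

### 4.2 A lower bound

**Theorem 7.** *Let $\phi\in\mathcal C$, and let $\mathcal U$ be a nonempty open set of parameters. There is a constant $C$ such that, for all large $n$ and every rule $\psi$,*

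$$
\inf_{\theta\in\mathcal U}\{R(\phi;\theta)-R(\psi;\theta)\}\le Cn^{-2}.
$$

*Proof.* Replace $\mathcal U$ by a small ball on whose closure $\Delta>0$ and $\Sigma>0$. Take a smooth prior density $\pi$ with compact support in $\mathcal U$ and $\int|\nabla\pi|^2/\pi<\infty$. It suffices to show that the Bayes risk of $\phi$ is within $Cn^{-2}$ of the minimum. The event $T\notin\mathcal U$ has exponentially small probability and may be ignored.

For $T,\theta\in\mathcal U$, the score of the training samples is $nI_n(T)(T-\theta)+O(1+n|T-\theta|^2)$, where the matrices $I_n(T)^{-1}$ are bounded. By integration by parts, the posterior mean of the score is $-E[\nabla\log\pi\mid T]$. Therefore

$$
|E[\theta-T\mid T]|+E[|\theta-T|^2\mid T]\le\frac{C\Xi}n,\tag{4.4}
$$

where $\Xi=1+E[\,|\nabla\log\pi|+n|\theta-T|^2\mid T]$. Jensen's inequality gives $E\Xi^2\le C$.

Given $T$, use coordinates for $\boldsymbol x$ in which $S=I$ and $\bar{\boldsymbol x}_1=-\bar{\boldsymbol x}_2=(D/2,0,\dots,0)'$. Let $\varphi_i(\boldsymbol x;\theta)$ be the density of $\Pi_i$, and let $\Omega(\boldsymbol x)$ be the posterior mean of $\varphi_1-c_0\varphi_2$. The Bayes rule is $\mathbf 1\{\Omega>0\}$. The posterior excess risk of $\phi$ is the integral of $|\Omega|$ over the set where the two rules disagree.

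Put $w=Dx_1+b_0$. If the ball is small enough, Taylor's theorem and (4.4) give

$$
|\Omega-\varphi_1(\boldsymbol x;T)(1-e^{-w})|\le C\Xi n^{-1}e^{|\boldsymbol x|^2/10}\varphi_1(\boldsymbol x;T).
$$

Where the two rules disagree, one of them differs from $\mathbf 1\{w\ge0\}$. We have $|1-e^{-w}|\ge|w|/(1+|w|)$, and $\phi$ compares $w$ with a quantity of size $O((1+|\boldsymbol x|^2)/n)$. On the set of disagreement, therefore,

$$
|w|\le C\Xi n^{-1}e^{|\boldsymbol x|^2/8},\qquad\text{and so}\qquad|\Omega|\le C\Xi n^{-1}e^{-|\boldsymbol x|^2/3}.
$$

Finally, for every $\epsilon>0$,

$$
\int e^{-|\boldsymbol x|^2/3}\,\mathbf 1\{|w|\le\epsilon e^{|\boldsymbol x|^2/8}\}\,d\boldsymbol x\le C\epsilon .
$$

To see this, integrate first over $x_1$ where $|w|\le1$, and bound the indicator by $\epsilon e^{|\boldsymbol x|^2/8}$ elsewhere. The posterior excess risk is thus at most $C\Xi^2n^{-2}$, and taking expectations completes the proof. □

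## 5 Equal sample sizes and unknown prior probabilities

Both results of this section adapt the priors of Kiefer and Schwartz [10], in which $\Sigma^{-1}-I$ is nonnegative definite. Put $m=N-p-1$.

### 5.1 Equal sample sizes

**Theorem 8.** *Let $N_1=N_2$, $n\ge p$ and $c_0>0$. The rule that chooses $\Pi_1$ when*

$$
(1+\kappa_1q_1/n)^{-m/2}\ge c_0(1+\kappa_2q_2/n)^{-m/2}\tag{5.1}
$$

*is unimprovable.*

*Proof.* Write $a=a_1=a_2$. For $\boldsymbol\eta\in\mathbb R^p$ and $\omega\in\mathbb R$, let $\Sigma^{-1}=I+\boldsymbol\eta\boldsymbol\eta'$ and $\Sigma^{-1}\boldsymbol\delta=\omega\boldsymbol\eta$. Use the prior density

$$
|\omega|^{m-1}(1+|\boldsymbol\eta|^2)^{-N/2}\exp\Big\{-\frac{a\omega^2}{2(1+|\boldsymbol\eta|^2)}\Big\},
$$

which is integrable since $N-m>p$. When $\boldsymbol x$ comes from $\Pi_i$, the marginal density of $Y$ is proportional to

$$
e^{-\operatorname{tr}YY'/2}\iint|\omega|^{m-1}e^{-|Y'\boldsymbol\eta-\omega\boldsymbol m_i|^2/2}\,d\boldsymbol\eta\,d\omega=Ce^{-\operatorname{tr}YY'/2}|YY'|^{-1/2}t_i^{-m/2}.
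$$

By (2.1), the rule $\phi$ in (5.1) is the unique Bayes rule among translation invariant rules. If $\bar R(\psi;\cdot)\le\bar R(\phi;\cdot)$, the translation invariant rule $\tilde\psi$ of (2.7) is also Bayes. So $\tilde\psi=\phi$, and (2.7) gives equality. □

The rule (5.1) has the form (1.2) with $\alpha=-\tanh(b_0/m)$ and $\beta=(n/\kappa_1)\tanh(b_0/m)$. It belongs to $\mathcal C$ and has the optimal weight of [13]. For $p\ge2$, adding a single observation to either sample puts every nonconstant rule of this form under Theorem 5(i).

### 5.2 Unknown prior probabilities

Remark 1 of [13] proposes the case in which $\pi_1$ is estimated from the data. Let the $N+1$ observations, with their labels, be independent and identically distributed. The risk is $c_1\pi_1P_1+c_2\pi_2P_2$, and $\pi_1\in(0,1)$ is now part of the unknown parameter. The rule below is the predictive rule of Geisser [5] with a smaller exponent.

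**Theorem 9.** *Let $N>2p$. Assign $\boldsymbol x$ to the population that maximizes*

$$
c_i(N_i+1)\kappa_i^{p/2}(1+\kappa_iq_i/n)^{-m/2},
$$

*or, if one training sample is empty, to the other population. This invariant rule is admissible among all rules.*

*Proof.* Let $\omega_1=1-\omega_2\in(0,1)$, $\boldsymbol\eta_1,\boldsymbol\eta_2\in\mathbb R^p$ and $\Lambda>0$. With a normalizing constant $\mathcal Z$ depending on these quantities,

$$
\mathcal Z^{-1}\omega_i\exp\{-\tfrac12|\boldsymbol x|^2-\tfrac12(\boldsymbol x-\boldsymbol\eta_i)'\Lambda(\boldsymbol x-\boldsymbol\eta_i)\}
$$

is a joint density of $(i,\boldsymbol x)$ in our model. Use the measure $\mathcal Z^{N+1}|\Lambda|^{(m-p+1)/2}d\omega_1\,d\boldsymbol\eta_1\,d\boldsymbol\eta_2\,d\Lambda$ as a prior.

Consider a labelling of all $N+1$ observations with counts $k_1,k_2\ge1$ and within-group scatter matrix $W$. Since $m>p-1$, the beta, normal and Wishart integrals give the marginal density

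$$
C\,k_1!\,k_2!\,(k_1k_2)^{-p/2}\,|W|^{-m/2}e^{-\operatorname{tr}XX'/2}.
$$

This is integrable in $X$. Indeed, under the standard normal law $W$ is Wishart with $N-1$ degrees of freedom, and $N-1-m>p-1$. If a count is zero, the marginal density is infinite.

The stated rule chooses the label with the larger cost-weighted marginal density, and it never rejects a labelling of infinite density. It therefore has finite integrated risk and is the unique minimizer of that risk. This implies admissibility. □

**Remark 3.** If $\pi_1$ is known in this sampling scheme, Theorem 5 applies conditionally on the training labels, even when $\pi_1=1/2$. For $2\le p\le n$, an invariant rule is then inadmissible as soon as it differs from $\phi_0$ for one labelling with unequal positive counts.

## A Expansion of the difference of risks

Fix $\theta$ with $\Delta>0$. Choose coordinates in which $\Sigma=I$, $\bar{\boldsymbol\mu}=\boldsymbol0$ and $\boldsymbol\delta=(\Delta,0,\dots,0)'$. Write $\boldsymbol x=(w/\Delta,\boldsymbol y')'$, so that $w=L(\boldsymbol x;\theta)$. Let $E_y$ denote expectation over $\boldsymbol y\sim N_{p-1}(\boldsymbol0,I)$ at $w=w_0=-b_0$. For fixed $\boldsymbol x$, a dot denotes the derivative with respect to $\theta$ in the direction

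$$
\dot{\boldsymbol\mu}_1=r_1(\boldsymbol x-\boldsymbol\mu_1),\qquad\dot{\boldsymbol\mu}_2=-r_2(\boldsymbol x-\boldsymbol\mu_2),\qquad\dot\Sigma=-(\boldsymbol\delta\boldsymbol x'+\boldsymbol x\boldsymbol\delta').\tag{A.1}
$$

This direction is the limit of $n\operatorname{Cov}(T,L(\boldsymbol x;T))$.

**Lemma 10.** *Let $\phi\in\mathcal C$. Let $\ell(\boldsymbol x;\theta)$ be affine in $\boldsymbol x$, with coefficients of class $C^1$ in $\theta$, and unchanged when a multiple of $\boldsymbol\delta$ is added to $\boldsymbol x$. Then*

$$
\lim n^2\{R(\phi^\ell;\theta)-R(\phi;\theta)\}=K\,E_y\big[\tfrac12\ell^2+\dot\ell+B\ell\big].
$$

*Proof.* Under $\Pi_1$ and $\Pi_2$, $w$ is independent of $\boldsymbol y$ and has the densities $h_1,h_2$ of $N(\pm\Delta^2/2,\Delta^2)$. The function $h=h_1-c_0h_2$ satisfies

$$
h(w_0)=0,\qquad h'(w_0)=K,\qquad h''(w_0)=-2w_0K/\Delta^2 .
$$

The rule $\phi$ chooses $\Pi_1$ when $w+\varepsilon\ge w_0$, where

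$$
\varepsilon=L(\boldsymbol x;T)-w-\alpha(q_1+q_2)/2+\beta-b_0 .
$$

We may restrict to $|T-\theta|\le n^{-1/2}\log n$ and $|w|,|\boldsymbol y|\le\log n$, at a cost smaller than any power of $1/n$. There $\varepsilon$ and its $w$-derivatives are $O(n^{-1/2}\log^3n)$, so the equation $w+\varepsilon=w_0$ has a unique root $w^*$. Given $(T,\boldsymbol y)$, the risk exceeds the Bayes risk for known $\theta$ by $\int_{w_0}^{w^*}h$. Lagrange's expansion gives

$$
\int_{w_0}^{w^*}h=\sum_{j=2}^4\frac{(-1)^j}{j!}\,\partial_w^{j-1}(h\varepsilon^j)\Big|_{w_0}+O(n^{-5/2}\log^{15}n).
$$

For $\phi^\ell$, replace $\varepsilon$ by $\varepsilon+\hat\ell/n$, where $\hat\ell=\ell(\boldsymbol x;T)$. The term $j=4$ changes by $o(n^{-2})$. In the term $j=3$ we may replace $\hat\ell$ by $\ell=\ell(\boldsymbol x;\theta)$, which does not depend on $w$. The difference of the conditional risks is therefore

$$
\frac Kn\Big\{\varepsilon\hat\ell+\frac{\ell^2}{2n}+\ell\Big(\frac{w_0}{\Delta^2}\varepsilon^2-\partial_w\varepsilon^2\Big)\Big\}\Big|_{w_0}+o(n^{-2}).\tag{A.2}
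$$

We now average over $T$. From $ES^{-1}=\frac n{n-p-1}I$ and the delta method,

$$
\begin{aligned}
nE\varepsilon&\to\mathsf m=(p+1)w-pd+\beta_1-\alpha_1(|\boldsymbol x|^2+\Delta^2/4),\\
nE\varepsilon^2&\to\mathsf v=r(|\boldsymbol x|^2+\Delta^2/4)-2dw+2w^2+\Delta^2|\boldsymbol y|^2 .
\end{aligned}
$$

Likewise $nE\,\partial_w\varepsilon^2\to\partial_w\mathsf v$ and $nE[\varepsilon(\hat\ell-\ell)]\to\dot\ell$. All these expressions are polynomials in $\boldsymbol x$ with convergent coefficients, so we may also average over $\boldsymbol y$. Thus $n^2$ times the expectation of (A.2) tends to

$$
K\,E_y\big[\tfrac12\ell^2+\dot\ell+\ell\,(\mathsf m+w_0\mathsf v/\Delta^2-\partial_w\mathsf v)\big].
$$

The factor in parentheses is even in $\boldsymbol y$ and $\ell$ is affine, so this factor may be replaced by its mean. We have

$$
\begin{aligned}
E_y\mathsf m&=\beta_1-\gamma\alpha_1-(p+1)b_0-pd,\\
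E_y\mathsf v&=r\gamma+2db_0+2b_0^2+(p-1)\Delta^2,\\
\partial_w\mathsf v\,|_{w_0}&=-2rb_0/\Delta^2-2d-4b_0 .
\end{aligned}
$$

The mean is therefore $B$, as given in (4.1). □
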